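# Instance-Optimal Learning to Stabilize Fully Actuated LTI Systems on a Single Noisy Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large the state of an unknown noisy linear time-invariant (LTI) system must become before it can be stabilized on a single trajectory. Existing bounds are either worst-case over a class of systems, or upper bounds in terms of the unstable eigenvalues. For systems with a known input matrix of full row rank, we determine the answer for every dynamics matrix $A$, up to an absolute power. We define a quantity $\Gamma(A)$ through the Arnoldi process of matrices near $A$. A controller that is told $A$ up to an isometric embedding of the state space can be forced to a state of norm $\Gamma(A)/3$. A single efficient controller that is told nothing about $A$ stabilizes the system with state norm $O(\Gamma(A)^{15})$, under arbitrary bounded noise and with no dependence on dimension. For diagonalizable $A$, we show that $\Gamma(A)$ is governed by a regularized discriminant of all the eigenvalues, including the stable ones. One consequence is that noise can raise the blow-up from a constant to an exponential in the number of unstable modes. We also show that no such polynomial guarantee exists for under-actuated systems.

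## 1 Introduction

A controller that learns an unstable system without resets has to let the state grow while it collects data. Chen and Hazan [2] proved that this growth can be $2^{\Omega(n)}$ in dimension $n$, even for $x_{t+1}=Ax_t+u_t$, where only $A$ is unknown.

Hu, Wierman and Qu [3] and Zhang, Nakahira and Qu [1] showed that particular systems are much easier. With $k$ unstable eigenvalues, $m$ inputs and stochastic noise, [1] bounds the state by $\exp(O(k\log k+\log(n-k)+m-\log\mathrm{gap}))$ under several spectral assumptions. Here $\mathrm{gap}$ is a product of differences of inverse unstable eigenvalues. That paper asks whether instance-specific properties can prevent the blow-up, and leaves open whether $\mathrm{gap}$ is essential.

An upper bound does not tell us whether the right property has been found. This leads to the following question: *what is the smallest possible blow-up for a given system, and can one controller come close to it on all systems at once?*

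There are two difficulties. First, a lower bound for a single system needs a suitable benchmark, since a controller built for $A$ can simply cancel it. We compare with a controller that knows everything about $A$ except how it sits in the state space. Second, the states of an unstable trajectory are nearly linearly dependent, so estimates built from them can amplify noise exponentially. This has to be controlled without losing a factor at each step.

**Contribution.** We answer the question in the model of the lower bound of [2], with bounded noise added.

1. We identify a quantity $\Gamma(A)$ that is polynomially equivalent to the benchmark for every matrix, and give one controller that matches it (Theorem 4.1). We assume no diagonalizability, eigengap, stability margin or bound on $\|A\|$.
2. For diagonalizable $A$, we express $\Gamma(A)$ through the eigenvalues (Theorem 4.2). A product of eigenvalue differences is indeed the decisive quantity. In this model, however, large differences are the harmful ones, and the stable eigenvalues take part.
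3. For symmetric $A$, a local version of the lower bound holds for randomized controllers under i.i.d. noise (Theorem 4.3).

Unlike [1], we take the input matrix to be known and of full row rank, so our results do not contain theirs. Proposition 6.4 shows that the main theorem is false without the rank condition.

**Related Work.** Our results touch on learning to stabilize, worst-case adaptive control and Krylov methods.

*Learning to stabilize.* Besides [1, 3], a small unstable part is exploited for multiple trajectories in [4] and for prediction in [5]. Hard classes of under-actuated systems are constructed in [6, 7]. None of these works gives matching bounds for each system.

*Adaptive control.* Ho and Doyle [8] stabilize the fully actuated model without prior knowledge, by expressing the current state through past data and cancelling its effect. Our Stage 3 is a regularized and restarted rule of this kind. Ho [9] finds the exact minimax peak in dimension one and conjectures the worst-case order in dimension $n$. Our Stage 2 is the classical projection algorithm with a dead zone [10].

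*Krylov methods.* The polynomial problem in Section 3 is the Arnoldi approximation problem [11]. Viewing a perturbed recurrence as an exact one for a larger matrix is an idea of Greenbaum [12]. Choosing a rotation in response to an algorithm goes back to Nemirovsky [13], and [2] also has a lower bound tailored to deterministic controllers. Random embeddings are used as in [14]. Olshevsky [15] applies polynomial approximation to the control energy of known systems.

*Instance optimality.* Competing with an algorithm that knows the instance up to a symmetry follows Valiant and Valiant [16].

## 2 Problem Formulation

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. Unless stated otherwise, $C$ is an absolute constant whose value may change. For $A\in\mathbb R^{n\times n}$ and $N\ge n$, let $A_N=A\oplus0\in\mathbb R^{N\times N}$. A *rotation* of $A_N$ is a matrix $UA_NU^\top$ with $U$ orthogonal.

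Consider $x_{t+1}=Ax_t+Bu_t+\eta_t$, where $A$ is unknown, $B$ is known and has full row rank, and the noise has a known bound. After applying a right inverse of $B$ and rescaling, the system is
$$x_{t+1}=Ax_t+u_t+\eta_t,\qquad x_0=0,\qquad\|\eta_t\|\le1.\tag{1}$$
A controller $\pi$ chooses $u_t$ as a measurable function of $x_0,\dots,x_t$. A randomized controller also uses an independent seed. As in [1], a controller is *stabilizing* if the closed loop is ultimately bounded. Let $\mathrm{peak}(\pi,A)$ be the supremum of $\|x_t\|$ over all times and all admissible noise sequences.

**Definition 2.1 (Optimal blow-up).** For $N\ge n$,
$$\mathrm{OPT}_N(A)=\inf_\pi\ \sup_{U\text{ orthogonal}}\mathrm{peak}(\pi,UA_NU^\top),$$
where $\pi$ ranges over deterministic controllers and may depend on $A$.

The controller in this definition knows the eigenvalues, the singular values, the Jordan structure and the angles between invariant subspaces. We mainly take $N\ge4n$. The case $N=n$ is treated in Proposition 6.3.

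## 3 Preliminaries

### 3.1 Arnoldi growth

For a real square matrix $F$ and a unit vector $v$, define
$$\omega_t(F,v)=\min\{\|p(F)v\|:\ p\text{ real and monic of degree }t\}.$$
This is the distance from $F^tv$ to $\operatorname{span}(v,\dots,F^{t-1}v)$. Put $\omega_t(F)=\sup_v\omega_t(F,v)$ and $\omega(F)=\max_{t\ge0}\omega_t(F)$.

If $\omega_t(F,v)>0$, Gram–Schmidt applied to $v,\dots,F^tv$ gives orthonormal *Arnoldi vectors* $q_0,\dots,q_t$ and numbers $h_j>0$ with
$$Fq_j\in h_jq_{j+1}+\operatorname{span}(q_0,\dots,q_j)\quad(j<t),\qquad\omega_t(F,v)=h_0\cdots h_{t-1}.\tag{2}$$
The product is the determinant of the triangular matrix $[q_1,\dots,q_t]^\top F[q_0,\dots,q_{t-1}]$. This gives the first of the following facts. The other two follow from the definition:
$$\omega_t(F)\le\prod_{i\le t}\sigma_i(F),\qquad\omega_t(cF)=c^t\omega_t(F)\ \ (c>0),\qquad\omega_t(VFV^{-1})\le\|V\|\|V^{-1}\|\,\omega_t(F).\tag{3}$$

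### 3.2 The blow-up index

While the state has norm at most $M$, the noise can imitate any perturbation of $A$ of norm $1/M$. This suggests the following definition.

**Definition 3.1 (Blow-up index).** Let
$$\Gamma_N(A)=\inf\{M\ge3:\ \omega(F)\le M\text{ whenever }\|F-A_N\|\le1/M\},\qquad\Gamma(A)=\Gamma_{4n}(A).$$

The condition in braces holds for every $M>\Gamma_N(A)$. The index is finite, because (3) gives $\omega(F)\le(1+\|A\|)^n$ when $\|F-A_N\|\le1$.

**Lemma 3.2.** *The index $\Gamma_N(A)$ is nondecreasing in $N$ and equals $\Gamma(A)$ for $N\ge4n$. Hence every rotation of every $A_N$ has blow-up index $\Gamma(A)$. Moreover, $\|A\|\le2\Gamma(A)$.*

The proof is in Appendix A.

## 4 Main Results

### 4.1 Algorithm

The controller keeps a guess $G$ for $\Gamma(A)$. The guess determines four parameters:
$$T=1+\lceil6G^2\log(24G^3)\rceil,\qquad\mu=4G\sqrt T,\qquad L=16G^2\mu,\qquad P=24G^3L.\tag{4}$$

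---

**Algorithm 1** Restarted ridge control

Start with $G=4$, $\hat A=0$, a counter $c=0$, and empty data matrices $X,Y$. At each time $t$:

- **Stage 1: test the guess.** The test fails if $\|x_t\|>P$, or if $c>16nG^2$, or if $\|x_t\|>L$ and $X$ has $T$ columns. On failure, double $G$ once, keep doubling until $\|x_t\|\le L$, and reset $\hat A=0$ and $c=0$.
- **Stage 2: control a small state.** If $\|x_t\|\le L$, empty $X$ and $Y$ and apply $u_t=-\hat Ax_t$. If then $\|x_{t+1}\|>\frac12\|x_t\|+2$, make a *correction*: add $x_{t+1}x_t^\top/\|x_t\|^2$ to $\hat A$, clip the singular values of $\hat A$ at $2G$, and increase $c$ by one.
- **Stage 3: control a large state.** If $\|x_t\|>L$, apply
$$u_t=-YX^\top(XX^\top+\mu^2I)^{-1}x_t,$$
which is $0$ when $X$ is empty. Append the column $x_t$ to $X$ and the column $x_{t+1}-u_t$ to $Y$.

---

An *epoch* is a maximal run of steps with the same $G$. An *excursion* is a maximal run of Stage 3 steps.

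Stage 3 limits the blow-up. It cancels a ridge regression estimate of $A$ that uses only the data of the current excursion. Stage 2 makes permanent progress, so that only finitely many excursions occur. Stage 1 removes the need for prior knowledge. Storing $XX^\top$ and $YX^\top$ gives a cost of $O(n^3)$ operations per step, apart from the doublings of $G$.

### 4.2 Stability Guarantee

**Theorem 4.1.** *Let $A$ be any real $n\times n$ matrix and let $\Gamma=\Gamma(A)$.*

*(i) Under every admissible noise sequence, Algorithm 1 satisfies*
$$\sup_t\|x_t\|\le C\Gamma^{15},\qquad\limsup_{t\to\infty}\|x_t\|\le4.$$
*All but $Cn\Gamma^{C}$ steps satisfy $\|x_{t+1}\|\le\frac12\|x_t\|+2$.*

*(ii) For every $N\ge4n$,*
$$\Gamma/3\le\mathrm{OPT}_N(A)\le C\Gamma^{15}.$$
*In particular, the peak of Algorithm 1 is at most $C\,\mathrm{OPT}_N(A)^{15}$.*

*(iii) Let $3\le M<\Gamma$ and $\delta>0$. For all large $N$ and every randomized controller, there are a rotation of $A_N$ and an admissible noise rule $\eta_t=\eta(t,x_t)$ under which $\sup_t\|x_t\|>M$ with probability at least $1-\delta$.*

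Thus the logarithm of the blow-up is optimal, system by system, up to absolute constants. In the same sense, Algorithm 1 is minimax optimal on every class of systems that is closed under padding and rotation. We have not tried to optimize the exponent 15.

Next we evaluate $\Gamma$. Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $A_N$, with multiplicity. Define the *regularized discriminant*
$$\mathcal D_N(A)=\inf\Big\{M\ge3:\ \prod_{\substack{i,j\in S\\ i\ne j}}\max\big(|\lambda_i-\lambda_j|,\tfrac1M\big)\le M^{|S|}\ \text{ for all }S\subseteq\{1,\dots,N\}\Big\},$$
where the product is over ordered pairs. Every diagonalizable real matrix can be written as $V\Lambda V^{-1}$, with $V$ real and $\Lambda$ real and normal.

**Theorem 4.2.** *Let $A=V\Lambda V^{-1}$ as above and $\kappa=\|V\|\|V^{-1}\|$. For every $N\ge n$,*
$$\frac{\sqrt{\mathcal D_N(A)}}{\kappa N^{3/2}}\le\Gamma_N(A)\le8\kappa N^2\,\mathcal D_N(A).$$
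*Consequently $\log\mathrm{OPT}_{4n}(A)=\Theta(\log\mathcal D_{4n}(A))\pm O(\log(2n\kappa))$.*

The lower bounds in Theorem 4.1 use noise that depends on the state. For symmetric systems, i.i.d. noise is enough, provided the controller must tolerate a model error of the size that the noise can mask in one step.

**Theorem 4.3.** *Let $A$ be symmetric, $N\ge\max(n,3)$ and $Q\ge1$. Let the noise be i.i.d. uniform on the unit sphere of $\mathbb R^N$. Suppose that a randomized controller achieves $\sup_t\|x_t\|\le Q$ with probability greater than $1/2$, for every symmetric matrix within distance $1/Q$ of a rotation of $A_N$. Then*
$$\mathcal D_N(A)\le6400\,N^4(1+\|A\|)^2Q^4.$$

## 5 Proof Outline

**Proof Structure.** Steps 1 and 2 prove the upper bound, Step 3 proves the lower bound, and Step 4 passes to eigenvalues.

**Overview of Step 1.** We attach one artificial coordinate to each step of an excursion. Ridge regression then becomes Gram–Schmidt, and the noise becomes part of a linear map. The whole noisy excursion turns out to be an exact Arnoldi process of one matrix $F$ close to some $A_N$. We therefore pay for the noise once, and not at each step. Applying Definition 3.1 to a slight dilation of $F$ also bounds the length of the excursion.

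**Proposition 5.1.** *Suppose $G>\Gamma(A)$. If an excursion starts at time $t_0$, has run for $\ell\ge1$ steps, and $\|x_{t_0+\ell}\|>L$, then $\|x_{t_0+\ell}\|\le P$ and $\ell<T$.*

The proof is in Appendix B.

**Overview of Step 2.** When $G>\Gamma(A)$, each correction lowers $\|A-\hat A\|_F^2$ by at least $1/4$. Together with Proposition 5.1, this shows that the test in Stage 1 never fails again. A failure at a smaller guess raises $G$ only to a polynomial in $\Gamma(A)$. The details are in Appendix D.

**Overview of Step 3.** An adversary reveals the Arnoldi vectors one at a time. It aligns each with the new part of the control input, so that no input can cancel the newest component of the state.

**Proposition 5.2.** *For every $N\ge n$, $\mathrm{OPT}_N(A)\ge\Gamma_N(A)/3$.*

Appendix C proves this and its randomized version.

**Overview of Step 4.** For Theorem 4.2, we place the zeros of a polynomial at a set of eigenvalues of maximal discriminant, following Fekete [17]. The converse uses Lagrange interpolation (Appendix E). For Theorem 4.3, we bound the volume of the set of symmetric matrices on which a controller succeeds. The volume of the matrices with spectrum near a given one is proportional to the square root of the discriminant, and we compare the two (Appendix F).

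## 6 Examples and Limits

**Few unstable modes.** As in [1], write $A$ in an orthonormal basis as $\begin{bmatrix}M_1&\Delta\\0&M_2\end{bmatrix}$, where $M_1$ is $k\times k$ and $M_2$ is stable. Choose $H$ with $\|H^{-1}\|\le1$, $\|H\|\le\kappa$ and $\|HM_2H^{-1}\|\le1-\gamma$.

**Proposition 6.1.** $\Gamma(A)\le\max\{3,\ \kappa/\gamma,\ \kappa(1+\|A\|)^k\}$.

*Proof.* Let $\|F-A_N\|\le\gamma/\kappa$, and conjugate $F$ by $I\oplus H\oplus I$. The result is a matrix of rank at most $k$ and norm at most $\|A\|$, plus a matrix of norm at most $1$. Its first $k$ singular values are at most $1+\|A\|$, and the others are at most $1$. Now apply (3). ∎

So in model (1), Algorithm 1 has blow-up $2^{O(k)}$ for fixed $\|A\|,\kappa,\gamma$. The bound involves neither $n$ nor an eigengap, and $k$ need not be known.

**Noise and the stable modes.** No function of the unstable block alone describes the optimal blow-up. Let $k\ge2$, $\ell=k^2$ and $n=\ell+k$. Let $Z_\ell$ be the $\ell\times\ell$ cyclic shift, and put
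$$A=3I_k\oplus(1-1/\ell)Z_\ell,\qquad A'=3I_k\oplus0_\ell.$$

**Proposition 6.2.** *We have $\mathrm{OPT}_n(A')\le4$ and $\mathrm{OPT}_n(A)\ge2^{k/2}/(3n^{3/2})$. If $\eta_t=0$ for $t\ge1$, one controller achieves peak at most $4$ and $x_t\to0$ on every rotation of $A$.*

*Proof.* For $A'$, alternate $u_t=-3x_t$ and $u_t=0$. The two closed-loop matrices have norm $3$ and product zero, so $\|x_t\|\le4$.

For $A$ without later noise, use $u_1=-3x_1$ and no other input. Then $x_2$ lies in the stable block and has norm at most $4$.

For the lower bound, take $M=2^k$ and let $S$ contain all indices. The product defining $\mathcal D_n(A)$ is at least
$$\big(\ell(1-1/\ell)^{\ell-1}\big)^\ell\cdot2^{2k\ell}\cdot M^{-k(k-1)}>2^{k^3+k^2}=M^n.$$
Hence $\mathcal D_n(A)\ge2^k$. Apply Theorem 4.2 and Proposition 5.2. ∎

**The benchmark without padding.** If $\operatorname{rank}A\le n/8$, then the ranges of $A$ and $A^\top$ span at most $n/4$ dimensions. So $A$ is already a rotation of a padded matrix, and Algorithm 1 is polynomially competitive with $\mathrm{OPT}_n(A)$. For general diagonalizable $A$, we lose a further factor that is subexponential in $n$.

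**Proposition 6.3.** *Let $a=\max(1,\|A\|)$. Then $\mathcal D_{4n}(A)\le a^{\sqrt n}\mathcal D_n(A)$. Hence, in the setting of Theorem 4.2, the peak of Algorithm 1 is at most $\big(2n\kappa\,a^{\sqrt n}\,\mathrm{OPT}_n(A)\big)^C$.*

*Proof.* Let $M>a^{\sqrt n}\mathcal D_n(A)$. Let $S$ consist of $s$ eigenvalues of $A$ and $j$ padded zeros. The logarithm of its product is at most
$$s\log\mathcal D_n(A)+2js\log a-j^2\log M+j\log M.$$
The two middle terms sum to at most $s^2\log^2a/\log M\le s\sqrt n\log a$. The total is therefore at most $(s+j)\log M$. The second claim follows from Theorems 4.1 and 4.2 and Proposition 5.2. ∎

**Under-actuation.** For a general known $B$, the analogous benchmark allows the rotations that preserve the range of $B$. Polynomial instance optimality then fails, already for one input.

**Proposition 6.4.** *For every integer $r\ge1$ there is an $n$ such that, for all large $a$, there is a family of $n\times n$ systems with $B=e_1$ and the following two properties.*

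*(a) For each member, a controller that knows it achieves peak at most $4n^2a$ on all its paddings and all rotations that preserve the range of $B$.*

*(b) Every deterministic controller has peak greater than $a^r$ on some member.*

The proof is in Appendix G. We leave open whether a different controller can remove the factor $a^{\sqrt n}$ in Proposition 6.3, and what replaces $\Gamma$ when $B$ is unknown.

## A Proof of Lemma 3.2

Padding $F$ with zeros does not decrease $\omega(F)$, so $\Gamma_N$ is nondecreasing.

Let $v_0\in\mathbb R^n$ be a unit vector with $\|Av_0\|=\|A\|$, and let $v=(v_0+e_{n+1})/\sqrt2$. For every real $c$,
$$\|(A_{4n}-cI)v\|^2\ge\tfrac12\big((\|A\|-|c|)^2+c^2\big)\ge\tfrac14\|A\|^2.$$
Hence $\Gamma(A)\ge\omega_1(A_{4n})\ge\|A\|/2$.

Suppose that $\Gamma(A)<M<\Gamma_N(A)$ for some $N>4n$. Choose $F,v,t$ with $\|F-A_N\|\le1/M$ and $\omega_t(F,v)>M$. The first $n$ singular values of $F$ are at most $2M+1/M\le M^2$, and the others are at most $1/M$. By (3), $t<3n$.

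Choose a $4n$-dimensional subspace that contains $\mathbb R^n\oplus0$ and $v,Fv,\dots,F^tv$. In a suitable orthonormal basis, the compression of $F$ to this subspace is within $1/M$ of $A_{4n}$. It has the same value of $\omega_t(\cdot,v)$. This contradicts $M>\Gamma(A)$. ∎

## B Proof of Proposition 5.1

Shift time so that $t_0=0$. Stage 1 ensures $\ell\le T$.

**Lifting.** Let $N=n+\ell+1$, and let $e_0,\dots,e_\ell$ be the standard basis of $\mathbb R^{\ell+1}$. Define
$$z_s=\begin{bmatrix}x_s\\ \mu e_s\end{bmatrix}\in\mathbb R^N,\qquad W=[\eta_0,\dots,\eta_{\ell-1},0],\qquad\Phi=[A,\ W/\mu].$$
Then $\|W/\mu\|\le\sqrt T/\mu=1/(4G)$. For $s<\ell$ we have $\Phi z_s=x_{s+1}-u_s=:y_s$.

The vectors $z_s$ are linearly independent. Let $r_sq_s$ be the component of $z_s$ orthogonal to $z_0,\dots,z_{s-1}$, with $\|q_s\|=1$ and $r_s>0$. Then $r_sq_s=z_s-\sum_{j<s}b_jz_j$, where $b$ minimizes
$$\|x_s-Xb\|^2+\mu^2\|b\|^2+\mu^2,\qquad X=[x_0,\dots,x_{s-1}].$$
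The minimizer is $b=X^\top(XX^\top+\mu^2I)^{-1}x_s$. Stage 3 therefore applies $u_s=-\sum_{j<s}b_jy_j$, and
$$x_{s+1}=y_s+u_s=r_s\Phi q_s\qquad(s<\ell).\tag{5}$$
So far we have not used $G>\Gamma(A)$.

**The excursion is an Arnoldi process.** By Lemma 3.2, $\|A\|\le2G$, so $\|\Phi\|\le4G$. Since $\|x_{s+1}\|>L$, equation (5) gives $r_s>L/(4G)=4G\mu$ for all $s<\ell$. Define
$$F=\begin{bmatrix}A&W/\mu\\0&0\end{bmatrix}+\sum_{s<\ell}\frac{\mu}{r_s}\begin{bmatrix}0\\e_{s+1}\end{bmatrix}q_s^\top.$$
Both families of vectors in the sum are orthonormal, so the sum has norm at most $1/(4G)$. Hence $\|F-A_N\|\le1/(2G)$.

By (5), $z_{s+1}=F(r_sq_s)$. By induction, $r_sq_s=r_0\,p_s(F)q_0$ for a real monic polynomial $p_s$ of degree $s$. This vector is orthogonal to $\operatorname{span}(q_0,\dots,q_{s-1})=\operatorname{span}(q_0,\dots,F^{s-1}q_0)$. Therefore
$$r_s=r_0\,\omega_s(F,q_0).\tag{6}$$

**Growth and length.** Let $\delta=1/(5G^2)$. Since $\|F\|\le5G/2$, we have $\|(1+\delta)F-A_N\|\le1/G$. Since $G>\Gamma(A)\ge\Gamma_N(A)$, Definition 3.1 and (3) give
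$$\omega_s(F)\le G(1+\delta)^{-s}.$$

Every epoch begins with a Stage 2 step, so the excursion follows a Stage 2 step of the same epoch. At that step $\|A-\hat A\|\le4G$. Thus
$$r_0\le\|x_0\|+\mu\le4GL+1+\mu\le6GL.\tag{7}$$
Combining (5), (6) and (7),
$$\|x_\ell\|\le4G\,r_{\ell-1}\le24G^3L(1+\delta)^{-(\ell-1)}\le P.$$
Finally, $\log(1+\delta)\ge1/(6G^2)$, so $(1+\delta)^{T-1}\ge24G^3$. If $\ell=T$, the last display gives $\|x_\ell\|\le L$, contrary to the hypothesis. ∎

## C Lower Bounds

**Proof of Proposition 5.2.** Fix a deterministic controller. Choose a unit vector $\eta_0$ with $\eta_0^\top u_0\ge0$, so that $\|x_1\|\ge1$. This settles the case $\Gamma_N(A)=3$.

Otherwise let $3\le M<\Gamma_N(A)$. Choose $F,v,\tau$ with $\|F-A_N\|\le1/M$ and $\omega_\tau(F,v)>M$, and let $q_j,h_j$ be as in (2). Consider
$$x_{t+1}=UFU^\top x_t+u_t\qquad(t\ge1).\tag{8}$$
We construct orthonormal vectors $f_0,\dots,f_\tau$ with the following property at each stage $j$. All orthogonal $U$ with $Uq_i=f_i$ for $i\le j$ produce the same states $x_1,\dots,x_{j+1}$. Moreover,
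$$x_{j+1}\in E_j:=\operatorname{span}(f_0,\dots,f_j),\qquad c_j:=f_j^\top x_{j+1}\ge\omega_j(F,v).$$

Start with $f_0=x_1/\|x_1\|$. At stage $j<\tau$, the input $u_{j+1}$ is determined. Choose a unit vector $f_{j+1}\perp E_j$ such that $u_{j+1}\in\beta f_{j+1}+E_j$ with $\beta\ge0$. If also $Uq_{j+1}=f_{j+1}$, then by (2) the state $x_{j+2}$ is determined and lies in $(h_jc_j+\beta)f_{j+1}+E_j$. This completes the induction.

For the resulting $U$, we have $\|x_{\tau+1}\|>M$ in (8). Now run the system $UA_NU^\top$ with $\eta_t=U(F-A_N)U^\top x_t$ for $t\ge1$, until the state norm first exceeds $M$, and with zero noise from then on. This noise is admissible and reproduces (8) up to that time. Hence $\mathrm{OPT}_N(A)\ge M$. ∎

**Proof of Theorem 4.1(iii).** Fix $M'\in(M,\Gamma)$ and put $d=4n$. Choose $F,v,\tau$ with $\|F-A_d\|\le1/M'$ and $\omega_\tau(F,v)>M'$. Let $\Pi_j$ be the orthogonal projector onto $\operatorname{span}(q_0,\dots,q_j)$, with $\Pi_{-1}=0$.

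Let $V\in\mathbb R^{N\times d}$ be a uniformly random matrix with orthonormal columns. Run the controller on the auxiliary process
$$x_1=u_0+Vq_0,\qquad x_{j+2}=VF\Pi_jV^\top x_{j+1}+u_{j+1}\quad(0\le j<\tau).$$
By (2) and induction, $u_j$ depends only on the seed and on $Vq_0,\dots,Vq_{j-1}$. Given these, the rest of $V$ is a uniformly random isometry into their orthogonal complement. So the conditional mean of $\|(I-\Pi_{j-1})V^\top u_j\|^2$ is at most $(d/N)\|u_j\|^2$. By Markov's inequality, with probability at least $1-d^2/\sqrt N$,
$$\|(I-\Pi_{j-1})V^\top u_j\|\le N^{-1/4}\|u_j\|\qquad\text{for all }j\le\tau.$$

Work on this event, and put $\xi_j=V^\top x_{j+1}$. If $x_1,\dots,x_{j+1}$ have norm at most $M$, then $u_0,\dots,u_j$ have norm at most $(\|F\|+1)M+1$. By (2) and induction,
$$\|(I-\Pi_j)\xi_j\|=o(1),\qquad q_j^\top\xi_j=\omega_j(F,v)+o(1)$$
as $N\to\infty$, uniformly over controllers. For large $N$, the state norm therefore exceeds $M$ by time $\tau+1$.

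Until it does, the process is a trajectory of $VA_dV^\top$, which is a rotation of $A_N$. The noise is $\eta_0=Vq_0$ and
$$\eta_{j+1}=V(F\Pi_j-A_d)\xi_j,\qquad\|\eta_{j+1}\|\le M/M'+o(1)<1.$$
Use this noise rule, replacing its value by $0$ whenever the norm exceeds $1$. Averaging over $V$ gives a fixed $V$ with the required probability. ∎

## D Proof of Main Theorem

**The test never fails when $G>\Gamma$.** At a correction $x_t\ne0$, since otherwise $\|x_{t+1}\|\le1$. Let $E=A-\hat A$, so that $Ex_t=x_{t+1}-\eta_t$. Then
$$\Big\|E-\frac{x_{t+1}x_t^\top}{\|x_t\|^2}\Big\|_F^2=\|E\|_F^2-\frac{\|x_{t+1}\|^2-2\eta_t^\top x_{t+1}}{\|x_t\|^2}\le\|E\|_F^2-\frac14.$$
The inequality uses $\|x_{t+1}\|-2>\|x_t\|/2$. Clipping is the Frobenius projection onto the convex set of matrices of norm at most $2G$. This set contains $A$, so clipping does not increase the error. The epoch therefore has at most $4\|A\|_F^2\le16nG^2$ corrections.

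A Stage 2 step produces a state of norm at most $4GL+1\le P$ and leaves $X$ empty. After a Stage 3 step, Proposition 5.1 excludes the two conditions on $\|x_t\|$. So the test never fails.

**The peak.** There are thus finitely many epochs, and all but the last have $G\le\Gamma$. Consider the state at which such an epoch ends.

- After a Stage 2 step, its norm is at most $4\Gamma L+1$.
- After a Stage 3 step, (5) bounds its norm by $(2\Gamma+1)(P+\mu)$.

Both bounds are at most $6\Gamma P$. By (4), $P\le CG^7\sqrt{\log G}$ and $L\ge G^4$ for every guess $G$. The next guess is therefore at most
$$\max\Big\{2\Gamma,\ 2\big(C\Gamma^8\sqrt{\log\Gamma}\big)^{1/4}\Big\}\le C\Gamma^2(\log\Gamma)^{1/8}.$$
After Stage 1 at time $t$, we always have $\|x_t\|\le P$ for the current guess. Hence $\sup_t\|x_t\|\le C\Gamma^{14}(\log\Gamma)^{11/8}\le C\Gamma^{15}$.

**Convergence.** Every epoch has at most $16nG^2+1$ corrections. Since $L\ge4$, every excursion directly follows a correction, and it has at most $T$ steps. Every step that is neither a correction nor part of an excursion satisfies $\|x_{t+1}\|\le\frac12\|x_t\|+2$. Summing over epochs bounds the number of other steps by $Cn\Gamma^C$. It follows that $\limsup\|x_t\|\le4$, which proves (i).

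By Lemma 3.2, part (i) applies to every rotation of $A_N$ with the same $\Gamma$. Together with Proposition 5.2, this gives (ii). Part (iii) was proved in Appendix C. ∎

## E Proof of Theorem 4.2

Scale $V$ so that $\|V\|=\|V^{-1}\|$. Then $V\oplus I$ has condition number $\kappa$ and conjugates the normal matrix $\Lambda_N$ to $A_N$. For a given $M$, write $g_{ij}=\max(|\lambda_i-\lambda_j|,1/M)$.

**Lower bound.** We may assume $\mathcal D_N(A)>3$. Let $3\le M<\mathcal D_N(A)$. Choose a nonempty set $S$ that maximizes
$$\phi(S)=\frac1{|S|}\sum_{i<j\text{ in }S}\log g_{ij}.$$
Then $\phi(S)>\frac12\log M$, so $|S|\ge2$. The inequality $\phi(S\setminus\{i\})\le\phi(S)$ gives
$$\prod_{j\in S\setminus\{i\}}g_{ij}\ge e^{\phi(S)}>\sqrt M\qquad(i\in S).\tag{9}$$

In a suitable orthonormal basis, $\Lambda_N$ is block diagonal, with blocks $[\alpha]$ and $\begin{bmatrix}\alpha&\beta\\-\beta&\alpha\end{bmatrix}$, where $\beta>0$. Number the blocks $b=0,1,\dots$ in nondecreasing order of $\alpha$. In block $b$, increase $\alpha$ by $b/M$, and increase $\beta$ by $1/M$ if it is present.

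The resulting matrix $\Lambda'$ is real and normal, and $\|\Lambda'-\Lambda_N\|\le N/M$. No distance between real parts or between imaginary parts of eigenvalues has decreased. For each pair, one of the two has grown by at least $1/M$. So the new eigenvalues satisfy $|\nu_i-\nu_j|\ge g_{ij}$.

For a monic $p$ of degree $|S|-1$, Lagrange interpolation gives
$$1=\sum_{i\in S}\frac{p(\nu_i)}{\prod_{j\in S\setminus\{i\}}(\nu_i-\nu_j)}.$$
By (9), $\max_i|p(\nu_i)|>\sqrt M/N$. The vector $v=N^{-1/2}(1,\dots,1)$ satisfies $\|p(\Lambda')v\|^2=\frac1N\sum_i|p(\nu_i)|^2$. Hence $\omega(\Lambda')>\sqrt M/N^{3/2}$.

Put $M_1=\sqrt M/(\kappa N^{3/2})$. Conjugating back and using (3) gives a real matrix $F$ with
$$\|F-A_N\|\le\kappa N/M\le1/M_1,\qquad\omega(F)>M_1.$$
Thus $\Gamma_N(A)\ge M_1$. Let $M\uparrow\mathcal D_N(A)$.

**Upper bound.** Let $M>\mathcal D_N(A)$. Let $S_t$ maximize $\prod_{i<j\text{ in }S}g_{ij}$ among sets $S$ of size $t$, and call the maximum $w_t$.

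Fix $t<N$. The product over ordered pairs in $S_{t+1}$ is at most $M^{t+1}$. So some $i\in S_{t+1}$ has $\prod_{j\in S_{t+1}\setminus\{i\}}g_{ij}\le M$. Removing this index shows $w_{t+1}\le Mw_t$. Consequently
$$\prod_{j\in S_t}g_{ij}\le w_{t+1}/w_t\le M\qquad(i\notin S_t).\tag{10}$$

Let $\delta=1/(4N^2M)$, and suppose $\|F-A_N\|\le\delta/(2\kappa)$. Let $\Omega$ be the union of the open discs of radius $\delta$ about the $\lambda_i$. Its components have diameter at most $2N\delta$, and its boundary has length at most $2\pi N\delta$.

Outside $\Omega$, the resolvent of $A_N$ has norm at most $\kappa/\delta$. The resolvent of every matrix on the segment from $A_N$ to $F$ therefore has norm at most $2\kappa/\delta$ there. By continuity, we can label the eigenvalues $\nu_j$ of $F$ so that $\nu_j$ and $\lambda_j$ lie in the same component. Put $p(z)=\prod_{j\in S_t}(z-\nu_j)$, and write
$$p(F)=\frac1{2\pi\mathrm i}\oint_{\partial\Omega}p(z)(zI-F)^{-1}\,dz.$$

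A component whose indices all belong to $S_t$ contributes zero, by the Cayley–Hamilton theorem on its spectral subspace. Any other component contains some $\lambda_i$ with $i\notin S_t$. For $z$ on its boundary,
$$|z-\nu_j|\le|\lambda_i-\lambda_j|+4N\delta\le(1+1/N)g_{ij}.$$
By (10), $|p(z)|\le eM$ there. Hence $\|p(F)\|\le2e\kappa NM$.

Since $F$ is real, replacing the coefficients of $p$ by their real parts does not increase this norm. Also $\omega_t(F)=0$ for $t\ge N$. So $\omega(F)\le8\kappa N^2M$ whenever $\|F-A_N\|\le1/(8\kappa N^2M)$. Let $M\downarrow\mathcal D_N(A)$. ∎

## F Proof of Theorem 4.3

Let $s_j$ be the area of the unit sphere in $\mathbb R^j$, with $s_1=2$. Inscribing a cube in the unit ball shows $s_j\ge(2/\sqrt j)^j$. Volume on symmetric $d\times d$ matrices means $\prod_{i\le j}dZ_{ij}$. We use two standard facts.

*(a) Weyl's formula* [19, Theorem 3.2.17]. The symmetric matrices whose ordered eigenvalues lie in a measurable set $\mathcal B$ have volume
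$$2^{-d}s_1\cdots s_d\int_{\mathcal B}\prod_{i<j}|\nu_i-\nu_j|\,d\nu.$$

*(b) Adaptive queries* (see [18]). Let $Z$ be symmetric with independent centered Gaussian entries, of variance $R^2$ above the diagonal and $2R^2$ on it. Let $q_1,q_2,\dots$ be orthonormal, with $q_t$ a measurable function of $Zq_1,\dots,Zq_{t-1}$. Given these products, the component of $Zq_t$ orthogonal to $q_1,\dots,q_t$ is distributed as $\mathcal N(0,R^2I_{d-t})$.

**The prior.** Put $R=1+\|A\|$ and $\beta=1/(2NQ)$. If $\mathcal D_N(A)\le1/\beta$, we are done. Otherwise take $1/\beta\le M<\mathcal D_N(A)$, and a set $S$ that violates the inequality in the definition of $\mathcal D_N$. Let $d=|S|\ge2$. Relabel the eigenvalues in $S$ as $\lambda_0\le\dots\le\lambda_{d-1}$, and let $E$ be the span of corresponding orthonormal eigenvectors.

Let $\mathcal Z$ be the set of symmetric operators on $E$ whose ordered eigenvalues satisfy
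$$\nu_i\in[\lambda_i+2i\beta,\ \lambda_i+(2i+1)\beta].$$
Then $|\nu_i-\nu_j|\ge|\lambda_i-\lambda_j|+\beta$ for $i\ne j$. By (a),
$$\operatorname{vol}\mathcal Z\ge(\beta\sqrt M/2)^d\,s_1\cdots s_d.\tag{11}$$
Let the system act as a uniformly random $Z\in\mathcal Z$ on $E$, and as $A_N$ on $E^\perp$. This system is within $1/Q$ of a rotation of $A_N$, and $\|Z\|\le R$.

**The volume on which a controller succeeds.** Fix the seed and the noise, and let $Z$ be any symmetric operator on $E$. The $E$-component of the state obeys $\xi_{t+1}=Z\xi_t+v_t$, where $v_t$ is a function of $\xi_1,\dots,\xi_t$. The vector $\xi_1$ does not depend on $Z$. Let $r_tq_t$ be the Gram–Schmidt residuals of $\xi_1,\dots,\xi_d$, and assume $r_1\ge1/(4\sqrt N)$.

For the moment, give $Z$ the Gaussian law of (b). Given the past, the component of $\xi_{t+1}$ orthogonal to $q_1,\dots,q_t$ is Gaussian with covariance $R^2r_t^2I_{d-t}$. Whatever its mean, the conditional density of $r_{t+1}$ is at most
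$$s_{d-t}\,(2\pi R^2)^{-(d-t)/2}\,\frac{r_{t+1}^{\,d-t-1}}{r_t^{\,d-t}}.$$
The powers telescope. So the joint density of $(r_2,\dots,r_d)$ is at most
$$r_1^{-(d-1)}(2\pi R^2)^{-d(d-1)/4}\,s_1\cdots s_{d-1}.$$

On $\{\|Z\|\le R\}$, the Gaussian density of $Z$ is at least $(2\pi R^2)^{-d(d-1)/4}(5R)^{-d}$. Success requires $r_2,\dots,r_d\le Q$. The successful matrices of norm at most $R$ therefore have volume at most
$$(Q/r_1)^{d-1}(5R)^d\,s_1\cdots s_{d-1}\le(20\sqrt NQR)^d\,s_1\cdots s_{d-1}.$$
By (11), they form a fraction at most $(40N^2Q^2R/\sqrt M)^d$ of $\mathcal Z$.

**Conclusion.** For $N\ge3$, each coordinate of $\eta_0$ has density at most $\sqrt{N/(2\pi)}$. Hence $r_1<1/(4\sqrt N)$ with probability at most $1/4$. The success probability exceeds $1/2$, so
$$(40N^2Q^2R/\sqrt M)^d>1/4.$$
Since $d\ge2$, this gives $\sqrt M<80N^2Q^2R$. Let $M\uparrow\mathcal D_N(A)$. ∎

## G Proof of Proposition 6.4

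Let $J$ be the nilpotent shift with $Je_i=e_{i+1}$. The family consists of the matrices $J+e_1\theta^\top$, where $\theta=(\theta_0,\dots,\theta_{n-1})$ and $\|\theta\|\le a$. Write $y_s=e_1^\top x_{s+1}$, with $y_s=0$ for $s<0$.

**Part (a).** Replacing $U$ by $-U$ if necessary, assume $Ue_1=e_1$. For $j<n$, coordinate $j+1$ of $U^\top x_{s+1}$ differs from $y_{s-j}$ by at most $j$. The input $u_{s+1}=-\sum_j\theta_jy_{s-j}$, with $u_0=0$, therefore gives $|y_s|\le1+an^{3/2}$. Hence $\|x_t\|\le4n^2a$.

**Part (b).** Use $U=I$ and noise along $e_1$ only, with $\eta_0$ chosen so that $|y_0|\ge1$. The state is then the list of recent values of $y$, and
$$y_{s+1}=\sum_{j\le s}\theta_jy_{s-j}+u_{s+1}+w_s,\qquad|w_s|\le1\qquad(s<n).$$
Suppose a controller keeps $|y_s|\le a^r$ on the whole family. Put
$$K=2r+1,\qquad d_0=0,\qquad d_{i+1}=4(d_i+1)(2r+2)+1,\qquad n=d_K.$$
We show by induction on $i\le K$ that some $\theta$ with $\|\theta\|\le ia/K$ and some noise with $|w_s|\le i/K$ produce $|y_{d_i}|\ge a^{i/2}$. The case $i=0$ holds, and the case $i=K$ is a contradiction. Below, constants depend only on $r$, and $a$ is large.

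Given stage $i$, put $d=d_i$, $q=4(d+1)$, $\rho=a^{-1/q}$ and $t=q(2r+2)$. Factor the real polynomial
$$y(z)=\sum_{s\le t}y_sz^s=y_-(z)\,y_+(z),$$
where $y_-$ is monic of degree $\ell$ and contains exactly the roots of modulus at most $\rho$.

We use the Mahler measure $\mathcal M(f)$, which is the modulus of the leading coefficient times $\prod\max(1,|\zeta|)$ over the roots $\zeta$. It is multiplicative, and $\mathcal M(f)\le\|f\|_1\le2^{\deg f}\mathcal M(f)$, where norms of polynomials are norms of their coefficient vectors. First,
$$\rho^{-\ell}\le|y_+(0)|\le\mathcal M(y_+)=\mathcal M(y)\le Ca^r.$$
Hence $\ell\le qr$ and $\|y_+\|_1\le Ca^r$. Second,
$$|y_d|\rho^d\le C\,\mathcal M\big(y(\rho\,\cdot)\big)=C\rho^\ell|y_+(0)|.$$
Hence $|y_+(0)|\ge a^{i/2-1/4}/C$.

Divide with remainder: $z^t=b(z)y_-(z)+c(z)$. The quotient $b$ is monic. Rescaling $z$ by $\rho$ shows that $1\le\|b\|\le C$ and $\|c\|_1\le C\rho^{t-\ell}\le Ca^{-r-2}$. In the product
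$$by=z^ty_+-c\,y_+,$$
the coefficients of degree below $t$ are therefore $O(a^{-2})$. The coefficient of degree $t$ is $y_+(0)+O(a^{-2})$.

Replace $\theta$ by $\theta\pm ab/(K\|b\|)$. For either sign, changing $w_0,\dots,w_{t-1}$ by $O(1/a)\le1/K$ keeps $y_0,\dots,y_t$ unchanged. The next input is then unchanged as well. For one of the two signs,
$$|y_{t+1}|\ge a^{i/2+3/4}/C\ge a^{(i+1)/2}.$$
Since $t+1=d_{i+1}$, the induction is complete. ∎
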